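# Polynomial Time Steps for the Andersen Thermostat with a Generic Pair Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy of dynamical quantities computed with the Andersen thermostat for $N$ particles on the three-dimensional torus. The interaction is a translation invariant potential plus one frozen sample of a Gaussian pair potential. The latter is long-ranged and not radial, but it may be polynomially weak. We assume that, outside a set of small Gibbs measure, the force is polynomially bounded and the Hessian is at most $L$. We also assume that each particle collides with the bath at a rate of at least $\sqrt{L/N}$. We prove that, for all but an exponentially small fraction of the samples, the velocity Verlet and forward Euler schemes started in equilibrium reproduce any given bounded Lipschitz statistic of the trajectory up to time $T$. The time step needs only to be polynomially small in $T$, $N$ and the other parameters, whereas the classical estimate requires a step exponentially small in $T$. No hyperbolicity, mixing or convexity is assumed. The result is applied to truncated Green–Kubo integrals of mean-field systems and of repulsive fluids at low density with a generic weak tail.

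## 1 Introduction

### 1.1 The Andersen Process and Its Discretizations

Under the Andersen thermostat [1], particles obey Newton's equations, and now and then one of them receives a new velocity from a heat bath. Simulations of this kind are used to measure correlation functions at times when the computed trajectory has long since left the exact one. We ask why such measurements should be right.

Consider $N\ge3$ particles of unit mass in $\mathbb T^3=\mathbb R^3/\mathbb Z^3$, with equations of motion

$$\dot q=v,\qquad \dot v=-\nabla\Phi(q),\qquad q\in\mathbb D=(\mathbb T^3)^N. \tag{1.1}$$

Fix $\beta>0$, and let $\pi_\Phi\propto e^{-\beta(|v|^2/2+\Phi(q))}\,dq\,dv$ be the Gibbs measure.

**Definition 1.1** (Andersen process). Each particle carries an independent Poisson clock of rate $\gamma$, so that the total collision frequency is $\nu=N\gamma$. When a clock rings, the velocity of its particle is replaced by an independent Gaussian vector $Z$ with covariance $\beta^{-1}I$. Between collisions, $X_t=(q(t),v(t))$ solves (1.1).

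**Definition 1.2** (Numerical Andersen process). Let $\mathcal T(q,v)=(q',v')$ be either the forward Euler map

$$q'=q+hv,\qquad v'=v-h\nabla\Phi(q),$$

or the velocity Verlet map

$$q'=q+hv-\tfrac{h^2}2\nabla\Phi(q),\qquad v'=v-\tfrac h2\big(\nabla\Phi(q)+\nabla\Phi(q')\big).$$

One step of the chain $X^h_k$ consists of $\mathcal T$, followed with probability $\nu h$ by a collision of a uniformly chosen particle. The chain is stopped if the force is undefined.

Positions along a trajectory are lifted to $\mathbb R^{3N}$, starting in $[0,1)^{3N}$.

**Definition 1.3.** A *statistic* is a function $G$ of a sequence of states $(x_k)_{0\le kh\le T}$ that is bounded by $1$ and is $1$-Lipschitz for the distance $\max_k|x_k-x_k'|$. With both processes started from $\pi_\Phi$, its *error* is

$$\operatorname{Err}(G)=\big|E\,G\big((X^h_k)_k\big)-E\,G\big((X_{kh})_k\big)\big|.$$

### 1.2 The Potentials

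Let $\Phi_0:\mathbb D\to(-\infty,+\infty]$ be continuous, not identically infinite, $C^2$ where it is finite, and invariant under simultaneous translation of all particles.

Fix $s\ge3$. Let $W=\sum_kg_kf_k$, where $(f_k)$ is the real trigonometric basis normalized in $H^{s+3/2}(\mathbb T^3)$ and the $g_k$ are independent standard Gaussians. Almost surely $W\in C^m$ for all integers $m<s$. We consider

$$\Phi(q)=\Phi_0(q)+\sigma\sum_{i\ne j}W(q_i-q_j). \tag{1.2}$$

The function $W$ is drawn once and then frozen. It is the same for all pairs, and **no average over $W$ is taken in Definition 1.3**. We write $\mathbf P$ for probability with respect to the potential.

**Definition 1.4.** The potential $\Phi$ is *$(L,M)$-regular* if, for all $q$ outside a set of $\pi_\Phi$-measure $M^{-8}$, the bounds $|\nabla\Phi|\le M$ and $\|\nabla^2\Phi\|\le L$ hold on the ball of radius $1/M$ about $q$.

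Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The integer $M$ bounds all parameters. Our standing assumption is

$$N,\ T\le M,\qquad 1\le L\le M,\qquad M^{-1}\le\sigma\le1,\qquad L/N\le\gamma^2\le M. \tag{1.3}$$

### 1.3 Outline of the Paper

E and Li [5] proved that the Andersen process and both schemes are uniformly ergodic for smooth potentials, and they estimated the error in the invariant measure. They also argued that transport coefficients should be computed at small collision frequency. The time step error in such a computation was not addressed. Gronwall's inequality controls it only with a factor $e^{c\sqrt L\,T}$, and so says nothing beyond the Lyapunov time, which is of order $\log(1/h)$. Merely reaching the time $1/\gamma$ at which a given particle is first hit then requires a step exponentially small in $1/\gamma$.

Our main result, Theorem 4.2, removes the exponential for potentials of the form (1.2). There is an exponent $A=A(s)$ such that, under (1.3), for large $M$, for $h\le M^{-A}$ and for each statistic $G$,

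$$\mathbf P\big(\Phi\text{ is }(L,M)\text{-regular and }\operatorname{Err}(G)>1/M\big)\le e^{-M}.$$

The exponent does not depend on $N$, on the Lyapunov exponents or on any mixing rate. The thermostat may be very weak, since $\gamma$ can be smaller than the natural frequency $\sqrt L$ by a factor $\sqrt N$. The case $\gamma=0$ is not covered.

The problem of explaining the statistical accuracy of molecular dynamics is discussed by Skeel [13] and Tupper [15, 16]. Arguments based on shadowing, such as Reich's treatment of time averages [12], assume hyperbolicity. For Langevin dynamics there is an error theory for transport coefficients [2, 10], which relies on noise that acts on every particle at all times. For the Andersen process, Bou-Rabee and Eberle [4] obtained contraction in high dimension for weakly anharmonic or weakly interacting systems at sufficiently large $\gamma$. We know of no earlier polynomial bound for dynamical quantities in the regime considered here.

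The proof starts from a mechanism used in [5]: two collisions of one particle in quick succession randomize its position. In Section 2 we show that, between two such collisions, the separations of this particle from the others lie where $W$ is sampled at no other time. In Section 3 we alter $W$ slightly at those places, so as to steer the numerical trajectory back to the exact one. This proves accuracy on average over the small scales of $W$. Section 4 removes the average, and Section 5 treats transport properties.

Several ingredients come from elsewhere. Coupling by a feedback that is paid for with a change of measure is used in [6]. Local perturbations along an orbit are standard in genericity arguments [9]. That a path in three dimensions sees an essentially fresh environment underlies [8], and a passage from averaged to fixed environments through rare intersections appears in [3]. Our notion of a generic potential follows prevalence [7] and smoothed analysis [14].

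### 1.4 Notation and Elementary Facts

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $s$ and $\beta$. We write $a\preceq b$ if $a\le M^Cb$ with an absolute exponent $C$. Throughout, $M\ge M_0(s,\beta)$, so the first relation implies the second. Set

$$\theta=M^{-B},\qquad \eta=\theta^2,\qquad\text{and assume}\quad h\le\eta^{s+3}. \tag{1.4}$$

None of the finitely many exponents $C$ below depends on $B$. We fix the absolute integer $B$ so large that, in each instance, $a\preceq\theta$ implies $a\le M^{-10}$.

We make two reductions. First, replacing $L$ by $\max(L,\gamma^2)$, we may assume $\gamma^2\le L\le N\gamma^2$. Second, we drive $X^h$ by the Poisson clocks, performing at the end of each step the collisions that fall within it. This changes the law of the chain by $\lesssim\nu^2hT\preceq h$ in total variation.

**Lemma 1.5** (McDiarmid [11]). *Let $f$ be a function of independent random variables that changes by at most $c_j$ when the $j$-th variable is changed. Then $P(|f-Ef|>t)\le2\exp(-2t^2/\sum_jc_j^2)$.*

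**Lemma 1.6.** *Let $U_1,\dots,U_n$ be independent random vectors with laws $\mu_j$, read one at a time. Before each reading, the index $j$ and a map $F_j$ are chosen as functions of the values already read. Suppose that always $\sum_j\|(F_j)_*\mu_j-\mu_j\|_{TV}\le\epsilon$. Then the law of $(F_j(U_j))_j$ is within $\epsilon$ of $\bigotimes_j\mu_j$ in total variation.*

*Proof.* At each reading, couple $F_j(U_j)$ maximally to a vector $U_j'$ whose conditional law given the past is $\mu_j$. All these couplings succeed with probability at least $1-\epsilon$. For bounded functions $\varphi_j$, the product $\prod_{j\text{ read}}\varphi_j(U'_j)\prod_{j\text{ unread}}\mu_j(\varphi_j)$ is a martingale. Hence $(U_j')_j$ has the product law. □

## 2 The Exact Process and the Small Scales of the Potential

### 2.1 Splitting Off One Scale

Fix a smooth $\chi\ge0$ on $\mathbb R^3$ that equals $1$ on $\{|y|\le1\}$ and is supported in $\{|y|<2\}$. For $c\in\mathbb R^{10}$, let $\phi_c$ be $\chi$ times the polynomial of degree at most two with coefficients $c$. The letter $z$ ranges over the $\eta^{-3}$ points of $\eta\mathbb Z^3/\mathbb Z^3$, and $B_z$ is the closed ball of radius $2\eta$ about $z$.

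**Lemma 2.1.** *There is $c_0=c_0(s)>0$ such that, on an enlarged probability space,*

$$W=W'+c_0\eta^s\sum_z\phi_{\omega_z}\Big(\frac{\cdot-z}\eta\Big),$$

*where the $\omega_z$ are independent standard Gaussian vectors in $\mathbb R^{10}$, independent of $W'$.*

*Proof.* Denote the last term by $\Lambda\omega$. The balls $B_z$ have bounded overlap, so $\|\Lambda\omega\|_{H^m}\le C_mc_0\eta^{s+3/2-m}|\omega|$ for integers $m\ge0$. By interpolation this holds for real $m$. Thus $\Lambda$ is a contraction into $H^{s+3/2}$ if $c_0$ is small.

With an independent standard Gaussian vector $\omega'$, put

$$\omega=\sum_kg_k\Lambda^*f_k+(I-\Lambda^*\Lambda)^{1/2}\omega'.$$

Then $\omega$ is standard Gaussian, and it has the same covariance with $W(x)$ as with $(\Lambda\omega)(x)$. Hence $W'=W-\Lambda\omega$ is independent of $\omega$. □

Let $\Psi$ be the potential (1.2) with $W'$ in place of $W$. Let $\Phi_\omega$ be (1.2) with $W'+\Lambda\bar\omega$ in place of $W$, where $\bar\omega$ is $\omega$ with each coordinate clipped to $[-\theta^{-1},\theta^{-1}]$. For every $\omega$,

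$$\|\Phi_\omega-\Psi\|_{C^2}\preceq\eta^{s-2}\theta^{-1}\le\theta. \tag{2.1}$$

In particular, the density of $\pi_\Psi$ with respect to $\pi_{\Phi_\omega}$ differs from $1$ by $\preceq\theta$. Let $\mathcal U$ be the event that all coordinates of $\omega$ are at most $\theta^{-1}-1$ in modulus. Then $\mathbf P(\mathcal U^c)\le e^{-2M}$, and $\Phi=\Phi_\omega$ on $\mathcal U$.

Let $\mathcal R$ be the set of $q$ such that $|\nabla\Psi|\le M+1$ and $\|\nabla^2\Psi\|\le L+1$ on the ball of radius $1/M$ about $q$. If $\mathcal U$ holds and $\Phi$ is $(L,M)$-regular, then (2.1) gives

$$\pi_\Psi(q\notin\mathcal R)\le2M^{-8}. \tag{2.2}$$

Until Theorem 4.2 we fix a potential $\Psi$ satisfying (2.2), and we start all processes from $\pi_\Psi$. The symbols $P_\omega$ and $E_\omega$ refer to the dynamics in $\Phi_\omega$.

Within distance $1/M$ of $\mathcal R$ we have $|\nabla\Phi_\omega|\le2M$ and $\|\nabla^2\Phi_\omega\|\le3L$ for every $\omega$. For $n=1,2$, set

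$$\mathcal K_n=\{(q,v):\operatorname{dist}(q,\mathcal R)\le n/(4M),\ |v|\le(n+1)M\}.$$

At a point of $\mathcal K_2$, moving one particle by at most $1/(2M)$ changes $\Phi_\omega$ by at most $1$. Consequently,

$$\text{on }\mathcal K_2,\text{ the conditional }\pi_{\Phi_\omega}\text{-density of }q_m\text{ given all other coordinates is}\lesssim M^3. \tag{2.3}$$

The next lemma says that a particle crossing a bump can be given any small displacement, together with any small kick orthogonal to its velocity.

**Lemma 2.2.** *Let $|e|=1$, $|y|\le\sqrt3/2$, $a\in\mathbb R^3$ and $b\perp e$. There is $c\in\mathbb R^{10}$, depending measurably on these data, with $|c|\lesssim|a|+|b|$ and*

$$-\int_{-5}^5(5-t)\nabla\phi_c(y+te)\,dt=a,\qquad-\int_{-5}^5\nabla\phi_c(y+te)\,dt=b.$$

*Proof.* The two integrals define a linear map from $\mathbb R^{10}$ to $\mathbb R^3\times e^\perp$ that depends continuously on $(y,e)$. By compactness it suffices to show that this map is onto, and then to take the solution of least norm.

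Suppose $(a',b')\in\mathbb R^3\times e^\perp$ is orthogonal to the range. For $f\perp e$, let $\lambda(t)=((5-t)a'+b')\cdot f$, and use the polynomial $(f\cdot(x-y))\,\lambda(e\cdot(x-y))$. Then $\nabla\phi_c(y+te)=\chi(y+te)\lambda(t)f$, so $\int\chi(y+te)\lambda(t)^2dt=0$ and $\lambda\equiv0$. Hence $b'=0$ and $a'=\alpha e$ for some $\alpha$. The constant polynomial and an integration by parts now give $\alpha\int\chi(y+te)\,dt=0$, so $\alpha=0$. □

### 2.2 Probes

The *schedule* is the list of collision times in $[0,T]$, together with the labels of the colliding particles. Put $\tau=1/(100\sqrt L)$. A *window* is an interval $[3k\tau,3(k+1)\tau]\subset[0,T]$. There are $\lesssim M^{3/2}$ windows.

**Definition 2.3.** A particle is a *probe* for a window if it collides exactly once in the first third, not at all in the middle third, and exactly once in the last third. A window is *good* if it has at least two probes.

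**Lemma 2.4.** *There is an absolute constant $C_0$ such that, outside an event of probability $\lesssim M^{-2}$, the schedule has the following properties.*

1. *There are at most $M^5$ collisions.*
2. *No collision is within $4N\theta$ of the midpoint of a window.*
3. *Every subinterval of $[0,T]$ of length $C_0\tau\log M$ contains a good window.*

*Proof.* Since $\nu T\le M^{5/2}$, property 1 follows from Markov's inequality. Property 2 fails with probability $\preceq\theta$.

Each particle is a probe independently, with probability $(\gamma\tau)^2e^{-3\gamma\tau}\ge10^{-5}/N$. Thus the windows are good independently, with probability bounded below by an absolute constant. A union bound over runs of consecutive windows gives property 3. □

We call such a schedule *good*. In a good window with midpoint $t_0$, let $p$ and $p'$ be the two probes with the smallest labels. The intervals $[t_0+k\theta,t_0+(k+1)\theta]$, $0\le k<3N-4$, are its *slots*. We assign an ordered pair of particles to each slot, in two rounds.

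- The first $N-1$ slots receive the pairs $(i,p)$ with $i\ne p$.
- The other $2N-3$ slots receive the pairs $(i,p)$ and $(i,p')$ with $i\notin\{p,p'\}$, and the pair $(p',p)$.

The second member of each pair is a probe. We write $x_{ij}=q_i-q_j\in\mathbb T^3$ for the separations.

Conditionally on the schedule, the process started from $\pi_{\Phi_\omega}$ has this law at every time, including just after each collision. Its time reversal, with velocities flipped, is the process for the reversed schedule. Indeed, the flow is reversible, and each collision kernel is self-adjoint and commutes with the flip. Since $\pi_\Psi\le2\pi_{\Phi_\omega}$, we may use this stationary process to prove the next two lemmas.

**Lemma 2.5.** *Fix $\omega$ and a good schedule. Outside an event of probability $\lesssim M^{-2}$, the following hold.*

(a) *$X_t\in\mathcal K_1$ for all $t\le T$.*

(b) *At the midpoint of each good window, $|(v_i-v_p)\times(v_i-v_{p'})|\ge M^{-3}$ for all $i\notin\{p,p'\}$.*

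(c) *At the last collision before each such midpoint, $|Z-\bar v|\ge M^{-2}$, where $\bar v$ is the mean velocity of the $N-1$ particles that do not collide.*

*Proof.* There are $\lesssim M^5$ times in $[0,T]$ that are collision times or multiples of $M^{-4}$. At each of them, $q\in\mathcal R$ and $|v|\le M$ except with probability $\lesssim M^{-8}$. From such a state the flow cannot leave $\mathcal K_1$ within time $M^{-4}$. This proves (a).

The quantity in (b) is $|v_p-v_{p'}|$ times the distance from $v_i$ to the line through $v_p$ and $v_{p'}$. It is below $M^{-3}$ with probability $\lesssim M^{-6}E|v_p-v_{p'}|^{-2}\lesssim M^{-6}$. Each inequality in (c) also fails with probability $\lesssim M^{-6}$. Union bounds finish the proof. □

**Lemma 2.6.** *Fix $\omega$ and a good schedule. The probability that (a) holds and the following property fails is $\preceq\theta$.*

(d) *If a slot starts at $t$ and has the pair $(i,j)$, then $|x_{ij}(t)-x_{kl}(t')|>10\eta$ for all $k\ne l$ and all $t'\in[0,T]$, unless $(k,l)=(i,j)$ and $|t'-t|<\theta$.*

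*Proof.* Under (a), separations are $4M$-Lipschitz in time. It therefore suffices to consider $\preceq\eta^{-1}$ values of $t'$, with $11\eta$ in place of $10\eta$. Since $\eta^{-1}(\eta/\theta)^3=\theta$, we need to show, for one slot and one admissible $(k,l,t')$, that

$$P\big(\text{(a) holds and }|x_{ij}(t)-x_{kl}(t')|\le11\eta\big)\preceq(\eta/\theta)^3. \tag{2.4}$$

We first record a short-time estimate. Take two trajectories with the same collisions and the same new velocities, one of which stays in $\mathcal K_1$. Suppose that their difference $(\delta q,\delta v)$ initially has size at most $M^{-2}$, and that $\delta v(0)$ vanishes on every particle that collides. Collisions then do not increase $|\delta v(r)-\delta v(0)|$, so this quantity is at most $3L\int_0^r|\delta q|$. Since $3L(3\tau)^2<1/300$, it follows that

$$|\delta q(r)-\delta q(0)-r\,\delta v(0)|\le\tfrac1{10}\big(|\delta q(0)|+r|\delta v(0)|\big),\qquad r\le3\tau. \tag{2.5}$$

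Let $t_1<t<t_2$ be the two collisions of the probe $j$ in this window. Both $t-t_1$ and $t_2-t$ lie in $[\tau/3,3\tau]$. By time reversal we may assume that $t'<t_1$ or $t\le t'\le t_2$. We single out a three-dimensional variable $y$ as follows.

- If $t'<t_1$, let $y$ be the velocity drawn at $t_1$. Condition on the earlier history and on the later draws.
- If $t\le t'\le t_2$ and $(k,l)=(i,j)$, then $t'-t\ge\theta$. Let $y=v_j(t)$. Condition on the other coordinates at time $t$ and on the later draws.
- If $t\le t'\le t_2$ and $(k,l)\ne(i,j)$, some $q_m$ has coefficient $\pm1$ or $\pm2$ in $q_i-q_j-q_k+q_l$. Let $y=q_m(t)$, and condition in the same way.

At the values compatible with (a), the conditional density of $y$ is $\preceq1$; in the third case this is (2.3). Regard $F=x_{ij}(t)-x_{kl}(t')$ as a function of $y$. If $y$ and $y'$ are two such values with $|y-y'|\le M^{-2}$, then (2.5) gives in each case

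$$\tfrac\theta2|y-y'|\le|F(y)-F(y')|\le3|y-y'|.$$

This holds first for the lifts, and then on the torus because of the upper bound.

Cover the possible values of $y$ by $\preceq1$ cubes of diameter $M^{-2}$. The event in (2.4) meets each cube in a set of diameter at most $44\eta/\theta$. This proves (2.4). □

## 3 Coupling the Numerical Process to the Exact One

### 3.1 Construction

Fix a good schedule and an initial state. The exact process $X$ will use the inputs $\omega$ and $(Z_n)$. The numerical chain will use modified inputs $\omega+u$ and $(Z'_n)$, which we construct as time advances.

We interpolate the chain by a path $Y$. On $[kh,(k+1)h)$, the path $Y$ starts from $X^h_k$, follows the exact flow of $\Phi_{\omega+u}$, and receives the velocities $Z_n'$ at the true collision times. At time $(k+1)h$ it jumps to $X_{k+1}^h$. Inside $\mathcal K_2$ this jump is $\preceq h^2$, plus $\preceq h$ for each collision in the step. Thus

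$$\text{the jumps of }Y\text{ at grid times have total size}\preceq h. \tag{3.1}$$

For $w\in\mathbb R^{3N}$, let $\hat w_i=w_i-\frac1N\sum_jw_j$. Let $D=(D_q,D_v)$ be $Y-X$ with both positions and velocities centered in this way. By translation invariance, the flow conserves the internal energy $\hat H=|\hat v|^2/2+\Phi(q)$. If $\bar v$ is the mean velocity of the particles other than $i$, then

$$\hat H=H_i+\tfrac{N-1}{2N}|v_i-\bar v|^2, \tag{3.2}$$

where $H_i$ does not depend on $v_i$. Finally, for $\xi\in\mathbb R^3$, let $[\xi]_{ij}\in\mathbb R^{3N}$ have $\xi$ in place $i$, $-\xi$ in place $j$, and zeros elsewhere.

**Rule at a collision.** Put $R_\kappa(y)=y\,(1+\kappa/|y|^2)_+^{1/2}$. When particle $i$ collides, set

$$Z'=\bar v^Y+R_\kappa(Z-\bar v^X).$$

At the last collision before the midpoint of a good window, take $\kappa=\frac{2N}{N-1}(H_i(X)-H_i(Y))$, with each energy computed in its own potential. By (3.2), this makes the internal energies equal, provided $|Z-\bar v^X|^2\ge|\kappa|$. At all other collisions take $\kappa=0$. This choice minimizes the new value of $|D_v|$ over all $Z'$, so $|D_v|$ does not increase.

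**Rule in a slot.** Let the slot start at $t$ and have the pair $(i,j)$. For the process $X$ at time $t$, write $x=x_{ij}$ and $v_i-v_j=\lambda e$ with $|e|=1$ and $\lambda>0$. A *move* is a pair $\xi\in\mathbb R^3$, $\zeta\perp e$.

To perform the move, let $z$ be a grid point nearest to $x+5\eta e$. Apply Lemma 2.2 with

$$y=(x+5\eta e-z)/\eta,\qquad a=\lambda^2\xi/\eta,\qquad b=\lambda\zeta,$$

and set $u_z=c/(c_0\sigma\eta^s)$. If no coordinate is clipped, this adds the bump $\psi=\phi_c((\cdot-z)/\eta)$ to $\sigma W$. With $\delta=10\eta/\lambda$, a change of variables gives

$$-\int_0^\delta(\delta-r)\nabla\psi(x+r\lambda e)\,dr=\xi,\qquad-\int_0^\delta\nabla\psi(x+r\lambda e)\,dr=\zeta. \tag{3.3}$$

**Choice of moves.** The first round corrects positions. In the slot with the pair $(i,p)$, take $\zeta=0$ and $\xi=\xi_i=-(D_q)_i$, with $D_q$ evaluated at the start of the round. Since $D_q$ is centered, $\sum_i[\xi_i]_{ip}=-D_q$.

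The second round corrects velocities, and has $\xi=0$. Let $w=D_v$ and let $v$ be the velocity of $X$, both at the start of this round. For $i\notin\{p,p'\}$, take the decomposition of least norm

$$-w_i=\zeta_i+\zeta_i',\qquad\zeta_i\perp v_i-v_p,\qquad\zeta_i'\perp v_i-v_{p'}.$$

The vector $w+\sum_i([\zeta_i]_{ip}+[\zeta'_i]_{ip'})$ is centered and is supported on $p$ and $p'$, so it has the form $[w']_{p'p}$. The last move is minus the component of $w'$ orthogonal to $v_{p'}-v_p$.

All these moves are orthogonal to $v$ in $\mathbb R^{3N}$. What remains of $w$ is therefore $[w'']_{p'p}$, where

$$w''\parallel v_{p'}-v_p,\qquad w''\cdot(v_{p'}-v_p)=v\cdot w. \tag{3.4}$$

At the start of its slot, each planned $\zeta$ is projected onto the current plane $e^\perp$.

**Order of reading.** The vector $Z_n$ is read at its collision. The vector $\omega_z$ is read when a separation of $X$ or $Y$ first meets $B_z$, or immediately after $u_z$ is set in a slot, whichever comes first. Both schemes evaluate forces only at positions of $Y$. Hence the past of both paths is determined by the variables already read.

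A modification is *refused* if it is undefined, if $|\bar v^Y-\bar v^X|+|\kappa|>\eta$ at a collision, or if, in a slot, $|u_z|>\eta$ or $\omega_z$ has already been read. All modifications are refused once either path has left $\mathcal K_2$. Unmodified inputs have $Z'=Z$ or $u_z=0$. Because only unread coefficients are shifted, $Y$ interpolates the numerical chain for the final inputs $(\omega+u,Z')$.

**Lemma 3.1.** *The laws of $(\omega+u,Z')$ and $(\omega,Z)$ differ by $\preceq\eta$ in total variation.*

*Proof.* There are $\preceq1$ modifications. By Lemma 1.6, it suffices to show that each costs $\lesssim\eta$. This is clear for translations of Gaussian vectors.

On $\{|y|^2\ge2|\kappa|\}$, the map $R_\kappa$ is injective, moves $y$ by at most $|\kappa|/|y|$, and has Jacobian $(1+\kappa/|y|^2)^{1/2}$. The function $|y|^{-2}$ is locally integrable in $\mathbb R^3$, and the excluded ball has volume $\lesssim|\kappa|^{3/2}$. Thus $R_\kappa$ changes a Gaussian law with covariance $\beta^{-1}I$ by $\lesssim|\kappa|$, uniformly in its mean. □

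### 3.2 Error Analysis

Let $\mathcal G$ be the event that the schedule is good, that $\mathcal U$ holds, and that $X$ has properties (a)–(d). Averaged over $\omega$, its complement has probability $\lesssim M^{-2}$.

On $\mathcal G$, the velocities of $X$ change by $\preceq\theta$ during the slots of a window. By (a) and (b), we have $M^{-5}\le\lambda\le4M$ in every slot. For the same reason, all moves of a round are defined and are $\preceq|D|$, with $D$ taken at the start of the round.

In the next two lemmas we work on $\mathcal G$ under the following provisional hypothesis, which Proposition 3.4 removes.

(H) *Up to the time considered, $|Y-X|\le\eta^2$ and no modification has been refused because of its size.*

**Lemma 3.2.** *No move is refused because its coefficient has been read. Each added bump acts on $Y$ only in its own slot and only through its own pair. In a slot $[t,t+\theta]$ with pair $(i,j)$, put $\mathsf d=|D(t)|+|\xi|+|\zeta|$. Then $|D|\preceq(\mathsf d+h)/\eta$ throughout the slot, and*

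$$|D_q(t+\theta)-D_q(t)-[\xi]_{ij}|\preceq\theta\mathsf d+h,$$

$$|D_v(t+\theta)-D_v(t)-[\zeta]_{ij}|\preceq\theta\mathsf d+|\xi|+h.$$

*Proof.* The ball of radius $3\eta$ about $z$ lies within $10\eta$ of $x$. By (d), the only separation of $X$ that can meet it is $x_{ij}(t')$ with $|t'-t|<\theta$. On this time interval $e\cdot x_{ij}$ is increasing. Moreover, $e\cdot(x_{ij}-z)$ is below $-4\eta$ at time $t$ and above $4\eta$ at time $t+\delta$. So the ball is met only during $(t,t+\delta)$, and $\delta\preceq\eta$. Under (H), the same is true of $Y$ and the ball $B_z$. Since $X$ crosses every selected ball in the slot where it is selected, $z$ was not selected earlier either. This proves the first two assertions.

Apart from the jumps (3.1), translation invariance now gives in the slot

$$\dot D_q=D_v,\qquad\big|\dot D_v+[\nabla\psi(x^Y_{ij})]_{ij}\big|\le3L|D_q|.$$

We have $|c|\preceq|\xi|/\eta+|\zeta|$ and $|\nabla^k\psi|\lesssim|c|\eta^{-k}$ for $k=1,2$.

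Replace $x_{ij}^Y(t+r)$ by $x+r\lambda e$. By (3.3), the bump then produces exactly the displacement $[\xi]_{ij}$ and the kick $[\zeta]_{ij}$ at time $t+\delta$. Before that time it produces a velocity $\preceq|c|$ and a displacement $\preceq\eta|c|\preceq\mathsf d$. After that time, the kick adds at most $2\theta|\zeta|$ to the displacement.

For $r\le\delta$ we have $|x^Y_{ij}(t+r)-x-r\lambda e|\preceq\eta^2$. The replacement therefore changes the force by $\preceq|c|$ for a time $\delta$. It changes the velocity by $\preceq\eta|c|\preceq|\xi|+\eta|\zeta|$, and the position by at most $\theta$ times as much.

Finally, Gronwall's inequality gives $|D_q|\preceq\mathsf d+h$ in the slot. The term $3L|D_q|$ and the free motion due to $D_v(t)$ thus contribute $\preceq\theta(\mathsf d+h)$. Adding these contributions proves the estimates. □

**Lemma 3.3.** *Let $\Delta$ be the value of $|D|$ at the midpoint of a good window. Then $|D|\preceq(\Delta+h)/\eta$ during its slots, and $|D|\preceq\theta\Delta+h$ at the end of the last slot.*

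*Proof.* By Lemma 3.2, one slot turns $|D|$ into at most

$$(1+M^C\theta)|D|+M^C(|\xi|+|\zeta|+h).$$

The moves are planned at the start of each round, and $(1+M^C\theta)^{3N}\le2$. Hence $\mathsf d\preceq\Delta+h$ in every slot of both rounds. This gives the first assertion.

Summing Lemma 3.2 over the first round, we find that at its end

$$|D_q|\preceq\theta\Delta+h,\qquad|D_v|\preceq\Delta+h. \tag{3.5}$$

By (c) and (H), the internal energies were made equal at the last collision. Since then they have been conserved, apart from the jumps (3.1). Between the two rounds, no separation of $Y$ lies in an added bump. At that moment, therefore,

$$\big|v\cdot D_v+\tfrac12|D_v|^2+\Phi_\omega(q+D_q)-\Phi_\omega(q)\big|\preceq h.$$

With (3.5) and $|D_v|\le\theta$, this gives $|v\cdot D_v|\preceq\theta\Delta+h$. By (3.4), the same bound holds for $|w''|$.

In the second round $\xi=0$, and projection changes each planned $\zeta$ by $\preceq\theta|\zeta|$. Summing Lemma 3.2 once more, we see that $|D_q|$ and $|D_v-[w'']_{p'p}|$ are both $\preceq\theta\Delta+h$ at the end of the round. □

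**Proposition 3.4.** *On $\mathcal G$, no modification is refused, and $\sup_{t\le T}|Y_t-X_t|\preceq h/\eta$.*

*Proof.* First assume (H). Outside the slots, the flow increases $(L|D_q|^2+|D_v|^2)^{1/2}$ at an exponential rate of at most $2\sqrt L$. Collisions with $\kappa=0$ do not increase it. By property 3 of Lemma 2.4, the total growth factor between the slots of successive good windows is $\preceq1$.

Each such gap contains exactly one collision at which the energy is adjusted. There $|\kappa|\preceq|D|$, so by (c) this collision multiplies $|D|$ by $\preceq1$.

Let $\Delta_n$ be the value of $|D|$ at the midpoint of the $n$-th good window. Lemma 3.3 and (3.1) give

$$\Delta_1\le M^Ch,\qquad\Delta_{n+1}\le M^C(\theta\Delta_n+h),$$

with one absolute exponent $C$. As $M^C\theta\le1/2$, we have $\Delta_n\preceq h$ for all $n$. Hence $|D|\preceq h$ outside the slots, and $|D|\preceq h/\eta$ at all times.

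The difference between the mean velocities of $Y$ and $X$ is unaffected by the forces. It changes by $\preceq|D|$ at a collision, and otherwise only through the jumps (3.1). The difference between the mean positions is its time integral, up to those jumps. Both are therefore $\preceq h$, and $|Y-X|\preceq h/\eta$.

It follows that every proposed modification has size $\preceq h\eta^{-s-1}\le\eta^2$, and that $|Y-X|\le\eta^3$, also just after each jump. These bounds improve strictly on (H), so there is no first time at which (H) fails. □

Call a path *tame* if it stays in $\mathcal K_2$ up to time $T$. For $X^h$ this refers to the grid times. Define

$$f_G(\omega)=E_\omega\big[G(X)\mathbf 1_{X\text{ tame}}\big],\qquad f^h_G(\omega)=E_\omega\big[G(X^h)\mathbf 1_{X^h\text{ tame}}\big].$$

**Corollary 3.5.** *For every statistic $G$, the averages over $\omega$ satisfy $|\mathbf Ef_G^h-\mathbf Ef_G|\lesssim M^{-2}$. Moreover, $1-\mathbf Ef_1\lesssim M^{-2}$ and $1-\mathbf Ef_1^h\lesssim M^{-2}$.*

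*Proof.* On $\mathcal G$, both coupled paths are tame and their values of $G$ differ by at most $\eta$. The complement of $\mathcal G$ has probability $\lesssim M^{-2}$. By Lemma 3.1, replacing the modified inputs by the original ones changes the numerical expectation by $\preceq\eta$. The last two bounds follow by taking $G=1$. □

## 4 Error Estimate for a Fixed Potential

It remains to remove the average over $\omega$. The point is that a single bump is rarely visited.

**Lemma 4.1.** *For all $\omega$ and $z$, the $P_\omega$-probability that $X$ is tame and has a separation in $B_z$ at some time is $\preceq\eta^2$. The same holds for $X^h$.*

*Proof.* Tame paths have speed $\lesssim M$. A visit to $B_z$ therefore implies that some separation is within $3\eta$ of $z$ at one of $\preceq\eta^{-1}$ prescribed grid times. By (2.3), the set of states in $\mathcal K_2$ with this property has $\pi_{\Phi_\omega}$-measure $\preceq\eta^3$. The law of $X_t$ is at most $2\pi_{\Phi_\omega}$, which proves the claim for $X$.

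For $X^h$, it suffices to show that the law of $X_k^h$, restricted to paths that have stayed in $\mathcal K_2$, is at most $3\pi_{\Phi_\omega}$. On $\mathcal K_2$, both maps change the energy by $\preceq h^2$. The Verlet map is a composition of shears, so it is injective and preserves volume.

The Euler map has Jacobian $\det(I+h^2\nabla^2\Phi_\omega)$, which differs from $1$ by $\preceq h^2$. It is also injective on $\mathcal K_2$. Indeed, two points with the same image have $|q-\tilde q|\le6Mh$, and then $|q-\tilde q|=h|v-\tilde v|\le3Lh^2|q-\tilde q|$.

Collisions preserve $\pi_{\Phi_\omega}$. The supremum of the relative density thus grows by a factor of at most $1+M^Ch^2$ per step, and there are at most $T/h$ steps. □

We can now prove the main result.

**Theorem 4.2.** *For $s\ge3$ and $\beta>0$ there are $A=A(s)$ and $M_0=M_0(s,\beta)$ with the following property. Let $\Phi$ be given by (1.2), let $M\ge M_0$ be an integer, assume (1.3), and let $h\le M^{-A}$. Then, for either scheme and for every statistic $G$ chosen independently of $W$,*

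$$\mathbf P\big(\Phi\text{ is }(L,M)\text{-regular and }\operatorname{Err}(G)>1/M\big)\le e^{-M}.$$

*Proof.* Take $A=2B(s+3)$, so that (1.4) holds. Condition on $W'$. On $\mathcal U$, regularity of $\Phi$ implies (2.2). Apart from an event of probability $e^{-2M}$, we may therefore assume (2.2).

Suppose that $\omega$ and $\tilde\omega$ differ only at $z$. Use the same initial state and the same collisions for both. If either path is tame and has no separation in $B_z$, the two paths coincide. If neither is tame, both contribute zero. By Lemma 4.1, each of the four functions $f_G$, $f_G^h$, $f_1$, $f_1^h$ therefore changes by $c_z\preceq\eta^2$.

Thus $\sum_zc_z^2\preceq\eta^{-3}\eta^4=\eta$. By Lemma 1.5, all four functions are within $M^{-2}$ of their means, except with probability at most $4e^{-2M}$. For such $\omega$, Corollary 3.5 gives

$$|E_\omega G(X^h)-E_\omega G(X)|\le|f_G^h-f_G|+(1-f_1^h)+(1-f_1)\lesssim M^{-2}.$$

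On $\mathcal U$ we have $\Phi_\omega=\Phi$. Restoring the initial law $\pi_\Phi$ and the collision rule of Definition 1.2 costs $\preceq\theta$. Hence $\operatorname{Err}(G)\le1/M$ for $M\ge M_0$. The exceptional probability is at most $5e^{-2M}\le e^{-M}$. □

By a union bound, the same conclusion holds simultaneously for any prescribed list of $e^{M/2}$ statistics, with exceptional probability $e^{-M/2}$.

## 5 Transport Properties

We apply Theorem 4.2 to two sequences of systems. In each of them, a single sample $W$ is used for all $N$. Fix an integer $K\ge1$ and a number $0<\varepsilon\le1/2$. Fix also collision frequencies with

$$N^{-1/2+\varepsilon}\le\gamma_N\le1.$$

**Model I** (mean-field system). Let $V_0\in C^2(\mathbb T^3)$ be even, and set

$$\Phi=\frac1N\sum_{i<j}V(q_i-q_j),\qquad V(x)=V_0(x)+W(x)+W(-x).$$

Here $V$ depends on neither $N$ nor $h$. Since $V_0$ is arbitrary, a statement for almost every $W$ is a statement for almost every pair potential in the sense of prevalence.

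**Model II** (repulsive fluid with a weak tail). The particles move in a periodic box of side $\ell=(N/\rho)^{1/3}$, at a fixed density $\rho\le1/10$. Let $V_0:\mathbb R^3\to[0,\infty]$ be even and continuous, and let it vanish outside the unit ball. Where it is finite, assume that it is $C^2$ and that $|\nabla V_0|+\|\nabla^2V_0\|\le c(1+V_0)^m$ for some $c$ and $m$. A smoothly truncated $r^{-12}$ core is an example. Set

$$\Phi=\sum_{i<j}V_0(q_i-q_j)+\sigma_N\sum_{i\ne j}W\Big(\frac{q_i-q_j}\ell\Big),\qquad N^{-K}\le\sigma_N\le N^{-1}.$$

Dividing lengths and times by $\ell$ brings Model II to the unit torus. Velocities are unchanged, and $\gamma_N$ and $h$ become $\ell\gamma_N$ and $h/\ell$. For Model I we put $\ell=1$.

**Lemma 5.1.** *Let $M=N^{2K+4}$ and $L=\ell^2N^{2\varepsilon}$. In both models, for every $W\in C^2$, the rescaled potential is $(L,M)$-regular for all large $N$.*

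*Proof.* In Model I, $\|\nabla^2\Phi\|\le\sup\|\nabla^2V\|$ and $|\nabla\Phi|\le\sqrt N\sup|\nabla V|$.

In Model II we work in the original units, and we let $c$ depend on $V_0$, $\beta$ and $W$. At least half of the box is at distance more than $1$ from any given $N-1$ particles. The conditional density of $q_i$ given the other positions is therefore at most

$$c\,\ell^{-3}\exp\Big(-\beta\sum_{j\ne i}V_0(q_i-q_j)\Big).$$

Consequently, a given pair energy exceeds $k$ with probability at most $ce^{-\beta k}$. By successive conditioning, a given particle has at least $k$ others within distance $2$ with probability at most $c^k/k!$.

Take $k=\lceil\log^2N\rceil$. Outside a set whose measure is smaller than any power of $N$, none of these events occurs. Within distance $N^{-1/2}$ of such a configuration, the bound on $\nabla V_0$ keeps all pair energies below $k+1$. There, $\|\nabla^2\Phi\|$ and $N^{-1/2}|\nabla\Phi|$ are at most $ck^{m+1}$. Rescaling gives the claim. □

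Let $\mathcal C(t)=E[v_1(0)\cdot v_1(t)]$ be the velocity autocorrelation function of the exact Andersen process in equilibrium. Let $\mathcal C^h(kh)$ be its numerical counterpart, with both recorded velocities projected onto the ball of radius $N$. This cutoff affects only the recorded values and not the scheme. The Green–Kubo integrals for the diffusion coefficient, truncated at time $nh$, are

$$\mathcal D(nh)=\frac13\int_0^{nh}\mathcal C(t)\,dt,\qquad\mathcal D^h(nh)=\frac h3\sum_{k<n}\mathcal C^h(kh).$$

**Theorem 5.2.** *Consider Model I or Model II with either scheme. Let $h=N^{-K'}$ for a fixed $K'\ge(2K+4)A(s)$. Then, for almost every $W$ and all sufficiently large $N$,*

$$\max_{nh\le N^K}|\mathcal C^h(nh)-\mathcal C(nh)|\le N^{-2K-1},\qquad\max_{nh\le N^K}|\mathcal D^h(nh)-\mathcal D(nh)|\le N^{-K}.$$

*Proof.* With $L$ and $M$ as in Lemma 5.1, the rescaled systems satisfy (1.3) for large $N$. For each $n$, the product of the two projected velocities divided by $N^2$ is a statistic. There are polynomially many values of $n$. By Theorem 4.2, Lemma 5.1 and the Borel–Cantelli lemma, almost surely all these statistics have error at most $1/M$ for large $N$. The exact velocities are Gaussian, so removing their cutoff causes an exponentially small change. Since $N^2/M=N^{-2K-2}$, the first bound follows.

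For the second bound we also need the quadrature error. Let $0\le r\le h$. Outside an event of probability $\lesssim M^{-8}$, the initial configuration satisfies the bounds of Definition 1.4, the initial speed is at most $M$, and there is no collision before time $h$. In that case $|v_1(r)-v_1(0)|\le Mh$. Using Gaussian fourth moments on the exceptional event, we get $E|v_1(r)-v_1(0)|^2\lesssim M^{-4}$. By stationarity, $|\mathcal C(t+r)-\mathcal C(t)|\lesssim M^{-2}$ for all $t$. Summing over the steps completes the proof. □

## 6 Concluding Remarks

The thermostat and the potential have different roles in the proof. When $\gamma^2=L/N$, only about $\sqrt N$ particles collide in a time $1/\sqrt L$, whereas errors may grow in a number of directions proportional to $N$. The corrections are supplied by the small scales of the pair potential. The collisions ensure that unused parts of this potential are always within reach, and they absorb the mismatch in energy. Symplecticity is not needed, which parallels what E and Li found for the invariant measure.

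The exponent $A$ is large and we have not optimized it. Theorem 4.2 shows that the cost is polynomial, but it does not give the order $h^2$ expected of the Verlet scheme. The exceptional set depends on the statistic, so we do not obtain closeness of the path laws in the Prokhorov metric, or the weak shadowing related to it in [16]. Passing from Theorem 5.2 to the untruncated Green–Kubo integral would require decay of correlations on a polynomial time scale, which we have not assumed.

Several cases remain open. The argument uses that $W$ has finite smoothness, is not radial, and reaches across the box. It also uses three space dimensions, in Lemma 2.6 and in the concentration step. Finally, probes become too rare when $N\gamma^2\ll L$. In particular, Tupper's conjecture [15], which concerns dynamics with no thermostat, is not settled here.
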